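\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal V}
\newcommand{\PP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title{Rapid Mixing of Double Edge Swaps on Vertex-Labeled Multigraphs with Any Degree Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uniform distribution on vertex-labeled multigraphs with a fixed degree sequence is a natural null model for networks of repeated interactions. Fosdick, Larremore, Nishimura and Ugander designed double edge swap Markov chains for this model, with and without self-loops, and proved that they converge to the uniform distribution. They left the rate of convergence open. We prove that, for every degree sequence, these chains mix in time polynomial in the number of edges. As a consequence, both spaces can be sampled and approximately counted in polynomial time. The proof writes the uniform distribution as a mixture of weighted stub-labeled models and shows that the mixing density is typically within a polynomial factor of a log-concave function. Its main ingredient is a two-sided estimate for the entropy of a random matching in an arbitrary graph.
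\end{abstract}

\section{Introduction}

A Markov chain can supply samples from a null model only after it has forgotten its starting point. Fosdick, Larremore, Nishimura and Ugander \cite{FLNU} showed that many networks with multiedges should be compared with a uniform \emph{vertex-labeled} multigraph, and that this distribution can be very different from the one produced by stub matching. Their main sampling result \cite[Theorem 3]{FLNU} states that double edge swaps, with suitable rejection probabilities, give an ergodic chain with uniform stationary distribution on vertex-labeled loopy multigraphs, multigraphs and simple graphs. It gives no bound on the number of steps required.

We supply such a bound for the two spaces that allow multiedges. There is an absolute constant $C$ such that, for every degree sequence with $M\ge2$ edges, every initial graph and every $0<\varepsilon\le1/2$, the chains of \cite{FLNU} on $\mathcal G^{vert}_{l,m}$ (loopy multigraphs) and $\mathcal G^{vert}_m$ (loopless multigraphs) are within total variation distance $\varepsilon$ of uniform after
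\[
M^C\log(1/\varepsilon)
\]
steps. This is Theorem~\ref{thm:mix}. No sparsity, density or regularity assumption is made, and the chains are not modified.

\subsection{Basic definitions}

Let $k=\{k_i\}_{i=1}^n$ be a degree sequence with $M=\frac12\sum_i k_i$ edges. One of the two graph spaces is fixed throughout. Its set $\PP$ of \emph{pairs} consists of all $\{i,j\}$ with $i\ne j$ and, in the loopy space, all $\{i,i\}$. A graph is specified by multiplicities $w_e\in\{0,1,2,\dots\}$ for $e\in\PP$. A self-loop contributes one to $w_{ii}$ and two to $k_i$. We write $\V=\V(k)$ for the set of graphs with degree sequence $k$.

\begin{definition}[Boundary]
Two distinct graphs in $\V$ are \underline{adjacent} if they are related by a double edge swap $(u,v),(x,y)\leadsto(u,x),(v,y)$. The \underline{boundary} $\partial A$ of $A\subseteq\V$ is the set of graphs in $A$ that are adjacent to a graph in $\V\setminus A$.
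\end{definition}

Algorithms 2 and 3 of \cite{FLNU} propose one of the $M(M-1)$ swaps uniformly at random and then accept or reject it. Both have symmetric transition matrices. Algorithm 2 moves to each adjacent graph with probability exactly $1/(M(M-1))$, and Algorithm 3 does so with at least this probability. We will also use the fact that, for every degree sequence, swaps connect the stub-labeled loopy multigraphs, and likewise the stub-labeled loopless multigraphs \cite[Lemmas 2 and 6]{FLNU}.

Our induction removes edges, so from now on we treat $M\ge2$ as an upper bound on their number.

\begin{definition}[Instance]
An \underline{instance} is a sequence of $n\le2M$ nonnegative degrees with sum at most $2M$ and with $\V(k)\neq\emptyset$. It is \underline{ordered} if $k_i\ge k_j-2$ whenever $i<j$.
\end{definition}

We write $X\lesssim Y$ for $X=O(Y)$. All implied constants, including those in $M^{O(1)}$, are absolute.

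\subsection{A brief history of mixing times}

\emph{Simple graphs.} Following Kannan, Tetali and Vempala \cite{KTV}, rapid mixing of swap chains was proved for successively larger classes of degree sequences; see for example \cite{CDG,AK}. In 2026 the restrictions on the degrees were removed, by Fu, Qin and Wang \cite{FQW} for bipartite graphs and by OpenAI \cite{OAswitch} for undirected graphs. The latter result covers the third space in \cite[Theorem 3]{FLNU}. Both proofs rest on an inequality for three rows of a binary matrix, and neither treats multiedges.

\emph{Contingency tables.} Bipartite multigraphs with fixed degrees are contingency tables. Barvinok \cite{Bar} expressed their number as the expected permanent of a random matrix. Barvinok, Luria, Samorodnitsky and Yong \cite{BLSY} showed that, for smooth margins, the integrand is typically within a factor $M^{O(\log M)}$ of a log-concave function, and conjectured that a polynomial factor suffices. OpenAI \cite{OAtables} recently gave a polynomial-time sampler for arbitrary margins. It uses an auxiliary chain whose analysis depends on the division into rows and columns.

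\emph{Vertex-labeled multigraphs.} Arman, Gao and Wormald \cite{AGW} sample uniform multigraphs by a different method when the maximum degree is $O(M^{1/4})$. Chodrow \cite{Cho} pointed out the lack of mixing bounds for the swap chain on this model, and Dutta, Fosdick and Clauset \cite{DFC} studied its convergence empirically. We know of no earlier polynomial-time sampler that covers all degree sequences in either space.

\subsection{From stub labels to vertex labels}

We borrow from \cite{Bar,BLSY} the use of random exponential weights and the idea of comparing the resulting density with a log-concave function. At fixed weights the model is a weighted stub-labeled one, to which the canonical paths of Jerrum and Sinclair \cite{JS} apply. Three difficulties remain.

First, the van der Waerden and Bregman bounds used in \cite{BLSY} concern permanents, and they lose a quasi-polynomial factor. We replace them by an entropy estimate that holds in non-bipartite graphs and whose error term is convex. Second, this error must be $O(\log M)$ however uneven the degrees are. We prove this by ordering the stubs by degree. Third, log-concavity on a typical set rules out only bottlenecks between large sets. An induction that conditions on the presence of edges extends the conclusion to sets of every size.

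\medskip
{\bf Organization.} Section~\ref{sec:weights} introduces the weights and treats swaps at fixed weights. Section~\ref{sec:entropy} proves the entropy estimate, and Section~\ref{sec:typical} bounds its error for typical weights. Section~\ref{sec:mixing} assembles the mixing theorem, and Section~\ref{sec:count} applies it to enumeration.

\section{Weighted stub-labeled graphs}\label{sec:weights}

\subsection{Random weights}

Fix an instance. Number its stubs so that those of vertex $1$ come first, then those of vertex $2$, and so on. Let $\Gamma$ be the graph on the stubs in which two stubs are joined when their vertices form a pair in $\PP$. We call the edges of $\Gamma$ \emph{links}. A stub-labeled graph is a perfect matching $\sigma$ of $\Gamma$, and $\sigma(a)$ denotes the partner of stub $a$.

Given $\xi\in(0,\infty)^{\PP}$, a link $ab$ over the pair $e$ has weight $\lambda_{ab}=\xi_e$, or $\lambda_{ab}=2\xi_e$ if $e$ is a loop. We put $\lambda_{ab}=0$ if $ab$ is not a link. The weight $\lambda(\mu)$ of a multiset $\mu$ of links is the product of their weights. Let $Z_j(\xi)$ be the total weight of the matchings that leave $2j$ stubs uncovered. For $G\in\V$ and $A\subseteq\V$, define
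\[
h_G(\xi)=\prod_{e\in\PP}\frac{\xi_e^{w_e}\exp(-\xi_e)}{w_e!},\qquad
h_A=\sum_{G\in A}h_G,\qquad h=h_{\V}.
\]
Each $h_G$ is a probability density, so $\int h_A=|A|$. The graph $G$ has $\prod_i k_i!/(2^{\sum_i w_{ii}}\prod_e w_e!)$ stub labelings \cite[Section 4]{FLNU}. Therefore
\begin{equation}\label{eq:h}
h_A(\xi)=\kappa(\xi)\sum_{\sigma\text{ over }A}\lambda(\sigma),\qquad
\kappa(\xi)=\frac{\exp(-\sum_e\xi_e)}{\prod_i k_i!},
\end{equation}
and in particular $h=\kappa Z_0$.

We use the following random triple $(G,\sigma,\xi)$. The graph $G$ is uniform in $\V$. Given $G$, the matching $\sigma$ is a uniform stub labeling of $G$ and, independently, $\xi$ has density $h_G$. Thus the $\xi_e$ are conditionally independent gamma variables with shapes $w_e+1$. The marginal density of $\xi$ is $h/|\V|$, and $\Pr(\sigma\mid\xi)=\lambda(\sigma)/Z_0(\xi)$.

Put $\delta=1/(100M^2)$ and $K=[\delta,1/\delta]^{\PP}$. We have $|\PP|\le3M^2$, $\Pr(\xi_e<\delta)\le\delta$ and $\E\sum_e\xi_e\le M+|\PP|$. Hence
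\begin{equation}\label{eq:K}
\Pr(\xi\notin K)\le7M^2\delta<1/8.
\end{equation}

\subsection{Swaps at fixed weights}

Call two multisets of links \emph{close} if they differ in $O(1)$ links. Each multiset is close to only $M^{O(1)}$ others, and for $\xi\in K$ the weights of close multisets differ by a factor of at most $M^{O(1)}$.

\begin{lemma}\label{lem:repair}
Any matching of $\Gamma$ that is not perfect can be enlarged by deleting at most one link and adding at most two. Consequently there is a number $B=M^{O(1)}$, $B\ge1$, depending only on $M$, such that $Z_j\le BZ_{j-1}$ on $K$ for all $j\ge1$.
\end{lemma}
\begin{proof}
If two uncovered stubs form a link, add it. Otherwise the space is loopless and all uncovered stubs, including two stubs $a,a'$, lie at one vertex $u$. Since $\V\ne\emptyset$, at least $k_u$ stubs lie elsewhere. They are all covered, and at most $k_u-2$ of them are matched into $u$. So some link $bc$ of the matching avoids $u$, and we replace it by $ab,a'c$. In both cases the new matching is close to the old one, which gives the second claim.
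\end{proof}

Set $\eta=(2B)^{-1/2}$. Lemma~\ref{lem:repair} gives
\begin{equation}\label{eq:eta}
\sum_{j\ge0}\eta^{2j}Z_j(\xi)\le2Z_0(\xi)\qquad(\xi\in K).
\end{equation}
The next lemma is the canonical path argument of \cite{JS}, transferred to swaps in the manner of \cite{AK}.

\begin{lemma}\label{lem:paths}
For every $A\subseteq\V$, we have $h_A\,h_{\V\setminus A}\le M^{O(1)}h\,h_{\partial A}$ on $K$.
\end{lemma}
\begin{proof}
Let $\sigma$ lie over $A$ and $\sigma'$ over $\V\setminus A$. Process the alternating cycles of $\sigma\triangle\sigma'$ in order of their smallest stubs. For a cycle $c_1\cdots c_{2r}$ with $c_1c_2\in\sigma$, first delete $c_1c_2$. Then, for $t=1,\dots,r-1$, delete $c_{2t+1}c_{2t+2}$ and add $c_{2t}c_{2t+1}$. Finally add $c_{2r}c_1$. This leads from $\sigma$ to $\sigma'$ through matchings $\mu$ with at most four uncovered stubs.

By Lemma~\ref{lem:repair}, each $\mu$ is close to a perfect matching, which we take to be $\mu$ itself when $\mu$ is perfect. Consecutive perfect matchings in this sequence differ on a set of $O(1)$ stubs, and both restrict to perfect matchings of that set. By the connectivity of stub-labeled spaces, they are joined by swaps that involve only those stubs. We obtain a walk by swaps from $\sigma$ to $\sigma'$. Some state $\rho$ of this walk lies over $\partial A$, and $\rho$ is close to one of the matchings $\mu$.

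The multiset $\bar\mu=\sigma+\sigma'-\mu$ covers every stub once, except for at most four that it covers twice. Deleting at most four links and applying Lemma~\ref{lem:repair} gives a perfect matching $\rho'$ close to $\bar\mu$. Thus
\[
\lambda(\sigma)\lambda(\sigma')=\lambda(\mu)\lambda(\bar\mu)\le M^{O(1)}\lambda(\rho)\lambda(\rho').
\]
Given $(\rho,\rho')$, there are $M^{O(1)}$ possibilities for $(\mu,\bar\mu)$, and each determines the cycles. The matching $\mu$ agrees with $\sigma'$ on the finished cycles and with $\sigma$ on those not yet begun. Naming one link of $\sigma$ on the cycle in progress therefore determines $(\sigma,\sigma')$. Summing over $(\sigma,\sigma')$ and using \eqref{eq:h} proves the lemma.
\end{proof}

\section{The entropy of a random matching}\label{sec:entropy}

In this section $\Gamma$ may be any finite simple graph with linearly ordered vertices, which we continue to call stubs. A \emph{hard-core distribution} gives each matching $\mu$, perfect or not, probability proportional to $\prod_{ab\in\mu}z_{ab}$ for some positive activities $z$. We first record a correlation bound proved by the classical exchange along an alternating path. Bounds of this kind appear in \cite{AASV}.

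\begin{lemma}\label{lem:J}
Under a hard-core distribution, let $y_c=\Pr(c\text{ uncovered})$. Put $J_{bb}=-y_b$ and, for $c\ne b$, put $J_{bc}=\Pr(c\text{ uncovered}\mid b\text{ uncovered})-y_c$. Then
\[
y_bJ_{bc}=y_cJ_{cb}\qquad\text{and}\qquad\sum_c|J_{bc}|\le1.
\]
\end{lemma}
\begin{proof}
The identity is immediate. Draw $\mu$ from the distribution, and independently draw $\mu'$ conditioned to leave $b$ uncovered. The component $\Pi$ of $b$ in $\mu\triangle\mu'$ is a path starting at $b$, and it has no links exactly when $\mu$ leaves $b$ uncovered. The map $(\mu,\mu')\mapsto(\mu'\triangle\Pi,\mu\triangle\Pi)$ is a weight-preserving involution on pairs whose second member leaves $b$ uncovered. So $\mu\triangle\Pi$ has the law of $\mu'$. Apart from $b$, the sets of stubs covered by $\mu$ and by $\mu\triangle\Pi$ differ in at most one element, and they agree if $\mu$ leaves $b$ uncovered. Hence $\sum_{c\ne b}|J_{bc}|\le1-y_b$.
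\end{proof}

The \emph{matching polytope} of $\Gamma$ is the set of vectors $x_{ab}=\Pr(ab\in\mu)$ that arise from random matchings $\mu$. It is closed under decreasing coordinates towards zero. We put $x_{ab}=0$ when $ab$ is not a link. Let $S(x)$ be the largest entropy of a random matching with marginals $x$. The function $S$ is concave and upper semicontinuous, and is therefore continuous along segments.

We use one standard fact about exponential families \cite{KK,WJ}. If $x$ is interior to the polytope, then $S(x)$ is attained by a hard-core distribution, $S$ is smooth near $x$, and $\partial S/\partial x_{ab}=-\log z_{ab}$.

For stubs $a<c$, put
\[
y_c(x)=1-\sum_b x_{bc},\qquad y_{ac}(x)=1-\sum_{b\ge a}x_{bc}.
\]

\begin{definition}[Admissible marginals]
A point $x$ of the matching polytope is \underline{admissible} if $3x_{ac}\le y_{ac}(x)$ for all $a<c$. For such $x$, with $0\log0=0/0=0$, let
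\[
\Phi(x)=-\sum_{a<c}(x_{ac}\log x_{ac}+x_{ac})-\sum_c y_c(x)\log y_c(x),
\qquad R(x)=\sum_{a<c}\frac{x_{ac}^2}{y_{ac}(x)}.
\]
\end{definition}

The admissible points form a compact convex set, on which $\Phi$ is continuous and $R$ is continuous and convex. The function $\Phi$ is the usual mean-field entropy. Cuckler and Kahn \cite{CK} used it to estimate the entropy of perfect matchings with sublinear error. We need an error term that can be logarithmic.

\begin{lemma}\label{lem:entropy}
If $x$ is admissible, then $|S(x)-\Phi(x)|\le2R(x)$.
\end{lemma}
\begin{proof}
Discard the links with $x_{ab}=0$. By continuity along the segment from $0$ to $x$, we may assume that $x$ is strictly dominated, in every coordinate, by a point of the polytope. We move from $0$, where $S=\Phi=0$, to $x$ by inserting the stubs from last to first.

When $a$ is inserted, links between stubs after $a$ have their final marginals, each link $ac$ with $c>a$ has marginal $tx_{ac}$, and all other links have marginal zero. The parameter $t$ runs from $0$ to $1$. For $t>0$ this point is interior to the matching polytope of its support, so it has a hard-core distribution with some activities $z$. Under this distribution let $y_c$ be the probability that $c$ is uncovered. For $c>a$ we have $y_c\ge y_{ac}(x)\ge3x_{ac}$.

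Conditioning on $a$ being uncovered gives a hard-core distribution on the stubs after $a$. Let $y^0_c$ and $J$ be its quantities from Lemma~\ref{lem:J}, and put
\[
g_c=x_{ac}/y_c^0,\qquad \zeta_c=y_c/y_c^0-1\qquad(c>a).
\]
Conditioned instead on containing $ab$, the rest of the matching has this same distribution conditioned to leave $b$ uncovered. Decomposing according to the partner of $a$ therefore gives $y_c-y_c^0=\sum_b tx_{ab}J_{bc}$. By Lemma~\ref{lem:J},
\[
\zeta_c=t\sum_bJ_{cb}g_b,\qquad\text{so that}\qquad
\|\zeta\|_\infty\le\|g\|_\infty=\max_c\frac{x_{ac}}{y_c}(1+\zeta_c)\le\frac{1+\|\zeta\|_\infty}{3}.
\]
Hence $\|\zeta\|_\infty\le1/2$.

The derivative of $\Phi$ in the coordinate $ac$ is $\log(y_ay_c/(tx_{ac}))$, and that of $S$ is $-\log z_{ac}$. Moreover $tx_{ac}=z_{ac}\Pr(a,c\text{ uncovered})=z_{ac}y_ay_c^0$. It follows that
\[
\frac{d}{dt}(S-\Phi)=-\sum_{c>a}x_{ac}\log(1+\zeta_c).
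\]
Using $|\log(1+\zeta_c)|\le2|\zeta_c|$, then $2g_bg_c\le g_b^2+g_c^2$ and Lemma~\ref{lem:J}, we obtain
\[
\Bigl|\frac{d}{dt}(S-\Phi)\Bigr|
\le2t\sum_{b,c}y_c^0|J_{cb}|g_bg_c
\le2t\sum_c y_c^0g_c^2
\le3t\sum_{c>a}\frac{x_{ac}^2}{y_{ac}(x)}.
\]
Integrating over $t$ and summing over $a$ completes the proof.
\end{proof}

\section{Typical weights}\label{sec:typical}

Throughout this section the instance is ordered. We will apply Lemma~\ref{lem:entropy} to the conditional law of $\sigma$ given $\xi$. To bound the error, we first need some facts about the uniform graph $G$.

\subsection{Multiplicities in a uniform multigraph}

For a pair $\{u,v\}\in\PP$ with $u\le v$, we abbreviate
\[
w=w_{uv},\qquad s=\sum_{i<u}w_{iv},\qquad \tau=1+\frac{s+w}{u},\qquad \theta=\frac w\tau.
\]
Thus $\theta$ compares $w$ with the average multiplicity between $v$ and the first $u$ vertices. Let $\mathcal B_u$ be the set of pairs $e$ with $w_e\ge1$ that contain a vertex smaller than $u$ and do not contain $u$. Define
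\[
D_\ell=D_\ell(u,v)=\min_{X:\ |X|\le\ell,\ v\notin X}\#\{e\in\mathcal B_u:\ e\cap X=\emptyset\},
\]
where $X$ ranges over sets of vertices. Primes denote the same quantities for a second graph $G'$.

\begin{lemma}\label{lem:transfer}
Fix $i<u\le v$. On the graphs with $w\ge4$ and $w_{iv}\le w/4$, there is an at most four-to-one map $G\mapsto G'\in\V$ that changes only pairs containing $i$ or $u$ and satisfies
\[
w'\ge3w/4,\qquad w'_{iv}\ge w/8,\qquad\tau'\le2\tau.
\]
\end{lemma}
\begin{proof}
Let $m=\lfloor w/4\rfloor$. If $w_{ii}\ge m$, perform the swap $(i,i),(u,v)\leadsto(i,u),(i,v)$ a total of $m$ times.

Suppose instead that $w_{ii}\le m-1$. Let $U$ be the set of vertices other than $i,u,v$, and let $d_i$ and $d_u$ be the numbers of edges from $i$ and $u$ into $U$. If $v\ne u$, then
\[
d_i-d_u=k_i-k_u+w-w_{iv}-2w_{ii}+2w_{uu}\ge-2+3m-2(m-1)=m.
\]
If $v=u$, then $d_i-d_u=k_i-k_u+2w-2w_{ii}\ge m$ as well.

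With the sums $t_z=w_{iz}+w_{uz}$ fixed, the vector $(w_{uz})_{z\in U}$ has rank $d_u$ in the product of chains $\prod_{z\in U}\{0,\dots,t_z\}$, whose top rank is $d_i+d_u$. Every finite product of chains can be partitioned into saturated chains that are symmetric about the middle rank \cite{BTK}. Fix one such partition for each $(t_z)$. The chain through our vector reaches rank $d_i\ge d_u+m$. Move $m$ steps up this chain, which transfers $m$ edge ends from $i$ to $u$. Then replace $m$ copies of $(u,v)$ by $m$ copies of $(i,v)$. All degrees are restored, and no loop is created.

In both cases $w'=w-m$, $w'_{iv}\ge m$ and $s'\le s+2m$, which gives the three inequalities. The value $w'$ leaves at most two possibilities for $w$. Once $w$ and the case are known, $G'$ determines $G$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $2\le u\le v$, and let $\psi\ge0$ be nonincreasing. Then
\[
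\E[w\theta]+\E[w\theta^2]\lesssim\E[w],\qquad
\E[\theta^3\psi(D_8)]\lesssim\E[\one_{w\ge1}\psi(D_{11})].
\]
\end{lemma}
\begin{proof}
For $\alpha\in\{0,1\}$ and $r\in\{0,1,2\}$, put $F_\ell=\one_{w\ge1}w^\alpha\theta^r\psi(D_\ell)$. Both claims follow by iterating
\begin{equation}\label{eq:step}
\E[\theta F_\ell]\lesssim\E[F_{\ell+1}],
\end{equation}
with $\psi=1$ for the first claim.

Fix $i<u$. Outside the domain of the map in Lemma~\ref{lem:transfer}, we have $\theta\le4(w_{iv}+1)/\tau$ and $F_\ell\le F_{\ell+1}$. Inside the domain, we have $\theta\le16w'_{iv}/\tau'$, $w\le2w'$ and $\theta\le3\theta'$. Adding $i$ to a minimizing set $X$ shows that $D'_{\ell+1}\le D_\ell$, so $F_\ell(G)\lesssim F_{\ell+1}(G')$. Since $G$ is uniform and the map is at most four-to-one,
\[
\E[\theta F_\ell]\lesssim\E\Bigl[\frac{w_{iv}+1}{\tau}F_{\ell+1}\Bigr].
\]
The average of $(w_{iv}+1)/\tau$ over $i<u$ is $(s+u-1)/((u-1)\tau)\le2$. This proves \eqref{eq:step}.
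\end{proof}

For $q\in\{1,2\}$, put
\[
H_q=\sum_{t=1}^{2M}t^{-q},\qquad \psi_{u,q}(D)=\frac1{k_u}\sum_{j=1}^{k_u}(j+D)^{-q}.
\]
Vertices of degree zero are omitted from all sums over $u$. The next bound involves no randomness in $G$.

\begin{lemma}\label{lem:count}
Every $G\in\V$ satisfies $\sum_{u\le v:\,w_{uv}\ge1}\psi_{u,q}(D_{11}(u,v))\lesssim H_q$.
\end{lemma}
\begin{proof}
For each $u$, give distinct labels $j(u,v)\in\{1,\dots,k_u\}$ to the pairs $(u,v)$ in the sum. For an integer $N\ge1$, let $\mathcal S$ consist of those pairs with $j(u,v)+D_{11}(u,v)\le N$. We claim that $|\mathcal S|\le181N$.

Each vertex is the first coordinate of at most $N$ members of $\mathcal S$. Now fix $v$, and take the largest $u<v$ with $(u,v)\in\mathcal S$, if there is one. The members $(i,v)$ with $i<u$ belong to $\mathcal B_u$, and a set of at most $11$ vertices other than $v$ meets at most $11$ of them. So there are at most $N+11$ of them. Allowing for $(u,v)$ and $(v,v)$, every vertex lies in at most $2N+13\le15N$ members of $\mathcal S$.

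Next take $(u,v)\in\mathcal S$ with $u$ as large as possible, and a set $X$ attaining $D_{11}(u,v)$. The members of $\mathcal S$ that avoid $X\cup\{u\}$ belong to $\mathcal B_u$, so there are at most $N$ of them. Hence $|\mathcal S|\le N+12\cdot15N$, as claimed.

The $t$-th smallest value of $j+D_{11}$ is therefore at least $t/181$, and $\sum(j+D_{11})^{-q}\lesssim H_q$. Averaging over all choices of the labels proves the lemma.
\end{proof}

\subsection{Link probabilities given the weights}

Let $p_{ac}=\Pr(ac\in\sigma\mid\xi)$. Since $\sigma$ is perfect, $y_{ac}(p)=\sum_{b<a}p_{bc}$. Define
\[
T_q(\xi)=\sum_{a<c:\ p_{ac}>0}p_{ac}\Bigl(1+\frac{y_{ac}(p)}{p_{ac}}\Bigr)^{-q}.
\]

\begin{lemma}\label{lem:T}
We have $\E T_1\lesssim\log M$ and $\E T_2\lesssim1$.
\end{lemma}
\begin{proof}
We show that $\E T_q\lesssim H_q$ for $q\in\{1,2\}$.

\emph{Two lower bounds on $y_{ac}(p)$.} Let $ac$ be a link with $a<c$, where $a$ is the $j$-th stub of vertex $u$ and $c$ lies at $v\ge u$. On the event $ac\in\sigma$, define
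\[
Y'_a=\sum_{b<a}\frac{\lambda_{bc}\lambda_{a\sigma(b)}}{\lambda_{ac}\lambda_{b\sigma(b)}},\qquad
Y''_a=\frac{k_us}{4w},\qquad Y_a=\frac{Y'_a+Y''_a}{2}.
\]
For fixed $b<a$, exchanging the partners of $a$ and $b$ is injective and produces a pairing that contains $bc$. It multiplies the weight by the $b$-th term of $Y'_a$, which is zero if the new pairing is not a matching of $\Gamma$. Summing over $b$ gives $y_{ac}(p)\ge\E[\one_{ac\in\sigma}Y'_a\mid\xi]$.

Given $G$ and $\xi$, the stub $c$ is matched to a vertex smaller than $u$ with probability $s/k_v$. It is matched to $a$ with probability $w/(k_uk_v)$ if $u\ne v$, and with probability $2w/(k_u(k_u-1))$ if $u=v$. Both values are at most $4w/(k_uk_v)$. Hence $y_{ac}(p)\ge\E[\one_{ac\in\sigma}Y''_a\mid\xi]$ as well.

Thus $y_{ac}(p)/p_{ac}\ge\E[Y_a\mid\xi,\ ac\in\sigma]$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E T_q\le\E\sum_{a:\ a<\sigma(a)}(1+Y_a)^{-q}.
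\end{equation}

\emph{Averaging over the weights.} Condition on $\sigma$. A term of $Y'_a$ equals one if $b$ lies at $u$ or if $\sigma(b)$ lies at $v$. Keeping these terms, and some of the others, we get
\[
Y'_a\ge j-1+s+\frac{W}{2\xi_{uv}},\qquad W=\sum_eW_e,\qquad W_e=\frac{w_e\,\xi_{iv}\,\xi_{ui'}}{\xi_e}.
\]
Here $e=\{i,i'\}$, with $i\le i'$, ranges over the pairs of $\mathcal B_u$ that avoid $v$. The term $W_e$ comes from the stubs $b$ at $i$ whose partners lie at $i'$.

We have $\E(\xi_e/w_e)\le2$. Every coordinate of $\xi$ stochastically dominates a standard exponential variable, so its moment of order $-4/5$ is bounded. As $\xi_e$ is independent of $(\xi_{iv},\xi_{ui'})$, the Cauchy--Schwarz inequality gives $\E W_e^{-2/5}\lesssim1$, even when $\xi_{iv}$ and $\xi_{ui'}$ are the same variable. For vertex-disjoint pairs $e$ the variables $W_e$ are independent, and none of them involves $\xi_{uv}$.

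Suppose that $D_8>2s$. At most $s$ pairs of $\mathcal B_u$ contain $v$. Choosing greedily, we find $N\ge(D_8/2)^5$ ordered five-tuples $(e_1,\dots,e_5)$ of disjoint pairs in the sum defining $W$. Since $W^5$ is at least the sum of the corresponding products, convexity of $t\mapsto t^{-2/5}$ gives
\[
\E W^{-2}\le N^{-2/5}\cdot\frac1N\sum_{(e_1,\dots,e_5)}\prod_{r=1}^5\E W_{e_r}^{-2/5}\lesssim D_8^{-2}.
\]
Also $\E\xi_{uv}^2=(w+1)(w+2)\le6w^2$, so $\E(\xi_{uv}/W)^q\lesssim(w/D_8)^q$. If $D_8\le2s$, we use $Y'_a\ge j-1+s$ instead. In either case,
\[
\E[(1+Y_a)^{-q}\mid\sigma]\lesssim
\Theta_j:=\min\Bigl\{j^{-q},\ \Bigl(\frac{w}{k_us}\Bigr)^q,\ \frac{w^q}{(j+D_8)^q}\Bigr\},
\]
where the middle term is omitted if $s=0$. Given $G$, a stub at $u$ is matched into $v$ with probability at most $2w/k_u$. So \eqref{eq:jensen} becomes
\begin{equation}\label{eq:three}
\E T_q\lesssim\sum_{u\le v}\E\Bigl[\frac w{k_u}\sum_{j=1}^{k_u}\Theta_j\Bigr].
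\end{equation}

\emph{Averaging over the graph.} We use $\sum_{v\ge u}w_{uv}\le k_u$ repeatedly. The terms of \eqref{eq:three} with $u=1$ contribute at most $H_q$. For $u\ge2$ we split the expectation into three events.

(a) If $w>s+u$, then $\theta>u/2$, and so $\Theta_j\le4\theta^2u^{-2}j^{-q}$. By Lemma~\ref{lem:moments}, the total contribution is $O(\sum_uu^{-2}H_q)=O(H_q)$.

(b) If $w\le s+u$ and $s\ge u$, then $\theta\ge uw/(4s)$, and so $\Theta_j\le(4\theta/(uk_u))^q$. By Lemma~\ref{lem:moments}, the total contribution is $O(\sum_uk_u(uk_u)^{-q})=O(H_q)$.

(c) If $w\le s+u$ and $s<u$, then $w\le4\theta$. The quantity in brackets in \eqref{eq:three} is then at most $w^3\psi_{u,q}(D_8)\le64\theta^3\psi_{u,q}(D_8)$. By Lemmas~\ref{lem:moments} and~\ref{lem:count}, the total contribution is $O(H_q)$.
\end{proof}

\subsection{A log-concave lower bound}

Define
\[
\Lambda(\xi)=\max_{x\text{ admissible}}\Bigl[\Phi(x)-2R(x)+\sum_{ac\text{ a link}}x_{ac}\log\lambda_{ac}+\sum_cy_c(x)\log\eta\Bigr],
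\qquad L=\tfrac12\kappa\exp(\Lambda).
\]

\begin{lemma}\label{lem:L}
The function $L$ is continuous and log-concave, and $L\le h$ on $K$. There is an absolute constant $C_0$ such that
\[
\Pr\bigl(\xi\in K\text{ and }h(\xi)\le M^{C_0}L(\xi)\bigr)\ge3/4.
\]
\end{lemma}
\begin{proof}
The function $x\log(\lambda/x)$ is jointly concave, each $\lambda_{ac}$ is linear in $\xi$, and $R$ is convex. So the expression in brackets is jointly concave in $(x,\xi)$. Its maximum $\Lambda$ over a fixed compact convex set is finite and concave on $(0,\infty)^{\PP}$, and hence continuous. The factor $\kappa$ is log-linear.

By Lemma~\ref{lem:entropy}, $\Phi-2R\le S$. The entropy of any distribution plus its expected log-weight is at most the logarithm of the total weight. Giving each uncovered stub weight $\eta$ and using \eqref{eq:eta}, we obtain $\Lambda\le\log(2Z_0)$ on $K$. That is, $L\le h$ on $K$.

For the reverse bound, fix $\xi\in K$. Discard each link $ac$, $a<c$, with $3p_{ac}>y_{ac}(p)$. Let $x$ agree with $p$ on the other links and vanish on the discarded ones. Let $\beta$ be the sum of $p_{ac}$ over the discarded links. Since $y_{ac}(x)\ge y_{ac}(p)$, the point $x$ is admissible, and
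\[
R(x)\le\tfrac43T_1,\qquad\beta\le16T_2,\qquad\sum_cy_c(x)=2\beta.
\]
The matching $\sigma$ is determined by its retained links, which have marginals $x$, and by the indicators of the discarded links. An indicator with mean $t$ has entropy at most $t-t\log t\le2t\log(2M)+(2M)^{-2}$. So the entropy of $\sigma$ given this value of $\xi$ is at most $S(x)+2\beta\log(2M)+1$. That entropy equals $\log Z_0-\sum p_{ac}\log\lambda_{ac}$.

We now use $S(x)\le\Phi(x)+2R(x)$, the bound $\lambda_{ac}\le2/\delta$ on the discarded links, and $x$ as a candidate in the definition of $\Lambda$. This gives
\[
0\le\log(h/L)=\log(2Z_0)-\Lambda\lesssim1+T_1+T_2\log M\qquad\text{on }K.
\]
By Lemma~\ref{lem:T}, $\E[\one_K\log(h/L)]\lesssim\log M$. Markov's inequality and \eqref{eq:K} complete the proof.
\end{proof}

\section{Mixing times on vertex-labeled spaces}\label{sec:mixing}

We use the following isoperimetric inequality \cite{DF,LS}. Let $L$ be positive, continuous and log-concave on a convex body $K$. If $K_1,K_2,K_3$ is a measurable partition of $K$ and $K_1,K_2$ are at distance at least $t$, then
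\begin{equation}\label{eq:iso}
\int_{K_3}L\ge\frac{t}{\operatorname{diam}K}\min\Bigl\{\int_{K_1}L,\int_{K_2}L\Bigr\}.
\end{equation}

For $e\in\PP$ and $\ell\ge0$, let $\V_{e,\ell}=\{G\in\V:w_e\ge\ell\}$. If this set is nonempty, removing $\ell$ copies of $e$ identifies it with the whole graph space of another instance. Because multiedges are allowed, graphs adjacent in that space are also adjacent in $\V$. We first treat sets whose density crosses one half when we condition on a single edge.

\begin{lemma}\label{lem:cross}
There is a number $Q=M^{O(1)}$, depending only on $M$, with the following property. In any instance, if $|A|\le|\V|/2$ and $|A\cap\V_{e,1}|>|\V_{e,1}|/2$, then $|\V_{e,1}|\le Q|\partial A|$.
\end{lemma}
\begin{proof}
Number the vertices by nonincreasing degree. The instance $k^-$ obtained by removing one copy of $e$ is then also ordered. We mark its quantities with a minus sign. Its stub graph $\Gamma^-$ is obtained from $\Gamma$ by deleting the two stubs of a fixed link over $e$.

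\emph{A common typical set.} An admissible point for $\Gamma^-$, extended by zero, is admissible for $\Gamma$, with the same values of $\Phi$ and $R$. Hence $\Lambda\ge\Lambda^-+2\log\eta$. As $\kappa\le\kappa^-\le(2M)^2\kappa$, we get $L^-\le M^{O(1)}L$.

A perfect matching of $\Gamma$ restricts to a close matching of $\Gamma^-$ with at most two uncovered stubs. By Lemma~\ref{lem:repair}, $Z_0\le M^{O(1)}Z_0^-$ on $K$, and so $h\le M^{O(1)}h^-$ there. Conversely $h_{G+e}=h_G\,\xi_e/(w_e+1)$ for $G\in\V^-$. Writing $A^-=\{G\in\V^-:G+e\in A\}$, we therefore have
\[
h_A\ge(\delta/M)\,h^-_{A^-}\qquad\text{on }K.
\]
Apply Lemma~\ref{lem:L} to both instances. By the comparisons above, for a large enough absolute constant $C_1$ the set
\[
K^*=\{\xi\in K:h(\xi)\le M^{C_1}L(\xi)\}
\]
has probability at least $3/4$ under each of the densities $h/|\V|$ and $h^-/|\V^-|$. Consequently $\int_{K^*}h_{\V\setminus A}\ge|\V|/4$ and $\int_{K^*}h^-_{A^-}\ge|\V^-|/4$. Put $f=h_A/h$. Since $|\V|\ge|\V^-|=|\V_{e,1}|$, we conclude that
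\begin{equation}\label{eq:lower}
|\V_{e,1}|\le M^{O(1)}\min\Bigl\{\int_KfL,\int_K(1-f)L\Bigr\}.
\end{equation}

\emph{Isoperimetry.} Let $I=\int_Kf(1-f)L$. By $L\le h$ and Lemma~\ref{lem:paths},
\begin{equation}\label{eq:I}
I\le\int_K\frac{h_A\,h_{\V\setminus A}}{h}\le M^{O(1)}\int h_{\partial A}=M^{O(1)}|\partial A|.
\end{equation}
Let $K_1$ and $K_2$ be the parts of $K$ where $f\le1/3$ and $f\ge2/3$, respectively, and let $K_3$ be the rest. Then $\int_{K_3}L\le9I/2$. Differentiation gives $\partial f/\partial\xi_{e'}=\operatorname{Cov}(\one_A,w_{e'}\mid\xi)/\xi_{e'}$ for each $e'\in\PP$. So $f$ is $(M/\delta)$-Lipschitz on $K$, and $K_1,K_2$ are at distance at least $\delta/(3M)$. Since $\operatorname{diam}K\le2M/\delta$, inequality \eqref{eq:iso} shows that one of $\int_{K_1}L$ and $\int_{K_2}L$ is at most $M^{O(1)}I$. Finally,
\[
\int_KfL\le\int_{K_2}L+3I,\qquad\int_K(1-f)L\le\int_{K_1}L+3I.
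\]
Together with \eqref{eq:lower} and \eqref{eq:I}, this proves the lemma.
\end{proof}

An induction now gives expansion for all sets, however small.

\begin{theorem}\label{thm:expand}
In either graph space and for every instance, every $A\subseteq\V$ with $|A|\le|\V|/2$ satisfies $|A|\le M^{O(1)}|\partial A|$.
\end{theorem}
\begin{proof}
We prove by induction on $t$ that $|A|\le2MQt\,|\partial A|$ in every instance with at most $t$ edges. If there are no edges, then $|\V|=1$ and $A$ is empty.

Otherwise choose a vertex $u$ with $k_u\ge1$. For each pair $e$ containing $u$, put $\gamma_e=1/k_u$, or $\gamma_e=2/k_u$ if $e$ is a loop. In the sums below, $e$ contains $u$, $\ell\ge1$, and $\V_{e,\ell}\neq\emptyset$. Counting the stubs at $u$ gives
\begin{equation}\label{eq:unity}
\sum_{e,\ell}\gamma_e\one_{G\in\V_{e,\ell}}=1\quad\text{for every }G\in\V,
\qquad\qquad\sum_{e,\ell}\gamma_e\le n\le2M.
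\end{equation}

If $A$ has density at most $1/2$ in $\V_{e,\ell}$, the induction hypothesis gives
\[
|A\cap\V_{e,\ell}|\le2MQ(t-1)\,|\partial A\cap\V_{e,\ell}|.
\]
If not, there is some $j$ with $1\le j\le\ell$ such that $A$ has density at most $1/2$ in $\V_{e,j-1}$ and more than $1/2$ in $\V_{e,j}$. Lemma~\ref{lem:cross}, applied to the instance identified with $\V_{e,j-1}$, gives
\[
|A\cap\V_{e,\ell}|\le|\V_{e,j}|\le Q|\partial A|.
\]
Multiplying by $\gamma_e$, summing, and using \eqref{eq:unity}, we obtain $|A|\le2MQ(t-1)|\partial A|+2MQ|\partial A|$. This completes the induction, and we take $t=M$.
\end{proof}

\begin{theorem}\label{thm:mix}
There is an absolute constant $C$ with the following property. Let $k$ be any degree sequence with $M\ge2$ edges, and run Algorithm 2 or Algorithm 3 of \cite{FLNU} on $\mathcal G^{vert}_{l,m}(k)$ or $\mathcal G^{vert}_m(k)$ from any initial graph. For $0<\varepsilon\le1/2$, the distribution after any $t\ge M^C\log(1/\varepsilon)$ steps is within total variation distance $\varepsilon$ of uniform.
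\end{theorem}
\begin{proof}
Delete the isolated vertices, so that $n\le2M$. The transition matrix is symmetric, and each move to an adjacent graph has probability at least $M^{-2}$. By Theorem~\ref{thm:expand}, its conductance $\varphi$ is at least $M^{-O(1)}$. Its second largest eigenvalue is at most $1-\varphi^2/2$ \cite{SJ}.

The chains are not lazy, so we also bound the smallest eigenvalue. Suppose first that some degree is at least two. If the current graph has two distinct edges with a common endpoint, one of their two swaps leaves the graph unchanged. If it does not, it has a loop disjoint from all other edges, and both algorithms reject a swap involving this loop with probability $1/2$. So every state has holding probability at least $M^{-2}$, and every eigenvalue is at least $-1+2M^{-2}$.

If all degrees equal one, every swap is accepted. The graph of graphs is then an edge-disjoint union of triangles, with $\binom M2$ triangles through each state. Its adjacency matrix plus $\binom M2$ times the identity is a sum of all-ones blocks, and so is positive semidefinite. Every eigenvalue of the chain is therefore at least $-1/2$.

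In all cases the nontrivial eigenvalues have absolute value at most some $\lambda_*\le1-M^{-O(1)}$. The total variation distance after $t$ steps is at most $\sqrt{|\V|}\,\lambda_*^t$. Since $|\V|\le(2M-1)!!\le(2M)^M$, the theorem follows.
\end{proof}

\section{Graph enumeration}\label{sec:count}

Conditioning on the presence of an edge keeps us within the same family of graph spaces. The reduction from counting to sampling of Jerrum, Valiant and Vazirani \cite{JVV} therefore applies directly.

\begin{theorem}\label{thm:count}
In either graph space, there is a randomized algorithm that, given a realizable degree sequence $k$ and $0<\varepsilon<1$, estimates $|\V(k)|$ to within a factor $1\pm\varepsilon$ with probability at least $3/4$. It runs in time polynomial in $n$, $M$ and $1/\varepsilon$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:repair} constructs an initial graph, and Theorem~\ref{thm:mix} supplies almost uniform samples. If there is at least one edge, some pair $e$ has $\Pr(w_e\ge1)\ge1/(3M^2)$. With polynomially many samples we can find a pair for which this probability is at least $1/(6M^2)$ and estimate it to relative error $\varepsilon/(4M)$, with failure probability at most $1/(4M)$. Now $|\V(k)|=|\V(k^-)|/\Pr(w_e\ge1)$, where $k^-$ has one edge fewer. We repeat until at most one edge remains, when the space has a single element. There are at most $M$ rounds.
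\end{proof}

\section{Conclusions}

The vertex-labeled multigraph samplers of \cite{FLNU} mix in polynomial time for every degree sequence, with or without self-loops. Together with the result for simple graphs in \cite{OAswitch}, this gives a polynomial rate in all three spaces of \cite[Theorem 3]{FLNU}.

The dependence on $M$ cannot be replaced by a dependence on $n$ and $\log M$. A swap changes each multiplicity by at most two, so even four vertices of equal degree require $\Omega(M)$ steps. On the other hand, we have not computed the exponent $C$, and the value implicit in our proof is very large. Theorem~\ref{thm:mix} rules out superpolynomial bottlenecks, but it does not provide a practical run length. Determining the correct exponent remains open.

\begin{thebibliography}{99}
\bibitem{AASV} Y.~Alimohammadi, N.~Anari, K.~Shiragur and T.-D.~Vuong. Fractionally log-concave and sector-stable polynomials: counting planar matchings and more. In \emph{Proc.\ STOC}, 2021.
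\bibitem{AK} G.~Amanatidis and P.~Kleer. Rapid mixing of the switch Markov chain for strongly stable degree sequences and 2-class joint degree matrices. arXiv:1803.01338.
\bibitem{AGW} A.~Arman, P.~Gao and N.~Wormald. Linear-time uniform generation of random sparse contingency tables with specified marginals. arXiv:2104.09413.
\bibitem{Bar} A.~Barvinok. Enumerating contingency tables via random permanents. \emph{Combin.\ Probab.\ Comput.}, 17, 2008.
\bibitem{BLSY} A.~Barvinok, Z.~Luria, A.~Samorodnitsky and A.~Yong. An approximation algorithm for counting contingency tables. arXiv:0803.3948.
\bibitem{BTK} N.~G.~de Bruijn, C.~van Ebbenhorst Tengbergen and D.~Kruyswijk. On the set of divisors of a number. \emph{Nieuw Arch.\ Wiskunde}, 23, 1951.
\bibitem{Cho} P.~S.~Chodrow. Moments of uniform random multigraphs with fixed degree sequences. arXiv:1909.09037.
\bibitem{CDG} C.~Cooper, M.~Dyer and C.~Greenhill. Sampling regular graphs and a peer-to-peer network. \emph{Combin.\ Probab.\ Comput.}, 16, 2007.
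\bibitem{CK} B.~Cuckler and J.~Kahn. Entropy bounds for perfect matchings and Hamiltonian cycles. \emph{Combinatorica}, 29, 2009.
\bibitem{DFC} U.~Dutta, B.~K.~Fosdick and A.~Clauset. Sampling random graphs with specified degree sequences. arXiv:2105.12120.
\bibitem{DF} M.~Dyer and A.~Frieze. Computing the volume of convex bodies: a case where randomness provably helps. \emph{Proc.\ Sympos.\ Appl.\ Math.}, 44, 1991.
\bibitem{FLNU} B.~K.~Fosdick, D.~B.~Larremore, J.~Nishimura and J.~Ugander. Configuring random graph models with fixed degree sequences. \emph{SIAM Review}, 60, 2018. Statement numbers refer to arXiv:1608.00607.
\bibitem{FQW} W.~Fu, Q.~Qin and G.~Wang. Spectral gap for the binary fixed-margin swap chain. arXiv:2606.22636.
\bibitem{JS} M.~Jerrum and A.~Sinclair. Approximating the permanent. \emph{SIAM J.\ Comput.}, 18, 1989.
\bibitem{JVV} M.~Jerrum, L.~Valiant and V.~Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoret.\ Comput.\ Sci.}, 43, 1986.
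\bibitem{KK} J.~Kahn and P.~M.~Kayll. On the stochastic independence properties of hard-core distributions. \emph{Combinatorica}, 17, 1997.
\bibitem{KTV} R.~Kannan, P.~Tetali and S.~Vempala. Simple Markov-chain algorithms for generating bipartite graphs and tournaments. \emph{Random Structures Algorithms}, 14, 1999.
\bibitem{LS} L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms}, 4, 1993.
\bibitem{OAtables} OpenAI. Exact uniform sampling of contingency tables with arbitrary margins. Preprint, github.com/openai/math, September 2026.
\bibitem{OAswitch} OpenAI. Polynomial mixing of the switch chain for every graphical degree sequence. Preprint, github.com/openai/math, September 2026.
\bibitem{SJ} A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inform.\ and Comput.}, 82, 1989.
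\bibitem{WJ} M.~J.~Wainwright and M.~I.~Jordan. Graphical models, exponential families, and variational inference. \emph{Found.\ Trends Mach.\ Learn.}, 1, 2008.
\end{thebibliography}

\end{document}
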